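\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bdry}{\mathsf{bdry}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cq}{{\mathcal Q}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\cp}{{\mathcal P}}
\newcommand{\fix}{{\mathcal F}_{\mathrm{fix}}}
\newcommand{\seq}{{\mathcal F}_{\infty}}

\title{Determinism, Dimension, and the Topology of Feasible Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological learning theory identifies the statistically verifiable hypotheses with the open sets of the weak topology \cite{GK,BSGM}. For \emph{feasible} tests, which reach a verdict from finite-precision measurements with probability one, the known proof requires a basis of sets whose boundaries are null in every world. That assumption already fails for the atomless distributions on the plane. We determine what happens without it. If a test may keep drawing observations until its verdict is settled, we find the topology of verifiability for \emph{every} i.i.d.\ model on \emph{every} separable metrizable space. It is the weak topology iff the point masses of the model form a zero-dimensional set. If the sample size is fixed, the answer depends on the dimension of the data. The weak topology is correct for every atomless model on a finite-dimensional space. But for the atomless distributions on an infinite-dimensional separable Banach space, no contingent hypothesis is verifiable, even in the limit. The last result rests on a Borsuk--Ulam argument, which shows that a continuous function changing sign on a finite power of the Hilbert cube vanishes on a product of Cantor sets.
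\end{abstract}

\section{Verifiability with an Almost Surely Clopen Basis}
\label{sec:basis}

We begin by restating the results of Genin and Kelly \cite{GK}, in order to isolate the assumption on which they rest. Let $\Omega$ be a separable metrizable space. A \emph{model} is a set $W$ of Borel probability measures on $\Omega$, called \emph{worlds}. A \emph{proposition} is a subset of $W$. In world $\mu$, the observations $\omega_1,\omega_2,\ldots$ are independent with law $\mu$.

An observation is never known exactly. Measurement places it in smaller and smaller open sets. So finitely many measurements settle whether a sample lies in a region $A$ iff the sample is not on the boundary $\bdry(A)$. On the boundary, a test with region $A$ \emph{hangs}: no degree of precision yields a verdict. A region is \emph{almost surely clopen}, or \emph{feasible}, iff its boundary has chance zero in every world. Roughly, $H$ is \emph{verifiable} iff feasible tests can converge to $H$ when it is true, while respecting any given bound on the chance of asserting $H$ when it is false. Section \ref{sec:success} has the exact definitions.

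\begin{theorem}[Genin and Kelly]
\label{thm:GK}
Suppose that $\Omega$ has a countable basis of almost surely clopen sets. Then the verifiable propositions are the weakly open sets, the limiting verifiable propositions are the countable unions of weakly closed sets, and a problem is solvable iff each of its answers is such a union.
\end{theorem}

The assumption holds if all worlds have densities with respect to a single measure. It fails in many ordinary nonparametric models.

\begin{example}
\label{ex:plane}
Let $W$ be the set of all atomless distributions on $\R^2$. Every uncountable closed set carries such a distribution, so a feasible $A\subseteq\R^2$ has countable boundary. The complement of a countable subset of the plane is connected, so $A$ is countable or co-countable. No feasible test of a single observation is informative.
\end{example}

\begin{example}
\label{ex:censor}
One observes $\min(X,c)$, where $X$ has an unknown positive density on $\R$ and $c$ is an unknown saturation level. Every real number is an atom in some world. The only feasible subsets of $\R$ are $\varnothing$ and $\R$.
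\end{example}

\begin{example}
\label{ex:contam}
Fix $\epsilon\in(0,1)$. Let $W$ consist of the laws $(1-\epsilon)N(\theta,1)+\epsilon\nu$, with $\theta$ and $\nu$ arbitrary. Every point of $\R^n$ has positive chance in some world, so at every sample size the feasible tests are constant.
\end{example}

Boeken, Skapinakis, Genin and Mooij \cite{BSGM} obtain topological criteria that cover such models, but they do so by admitting tests that can hang with positive chance. Our question is what can be verified by tests that almost surely return an answer.

\section{Verifiability in Arbitrary Models}

Example \ref{ex:plane} is less discouraging than it looks. The region $\{|\omega_1-\omega_2|<1\}$ turns out to be feasible in that model, because two distinct unit circles share at most two points.\footnote{If its boundary had positive chance, the last paragraph of the proof of Lemma \ref{lem:generic} would produce three unit circles through three common points.} A world can concentrate on any one circle, but here the circle is chosen by another observation. Our positive results all use the randomness in the data to move the boundary out of the way. Our negative results say when that cannot be done.

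\subsection{Samples and Worlds}

From now on, $\Omega$ is an arbitrary separable metrizable space and $W$ is an arbitrary model. The spaces $\Omega^n$ and $\Omega^\infty$ carry the product topology and the product measures $\mu^n$ and $\mu^\infty$. Say that $\Omega$ is \emph{finite-dimensional} iff it is homeomorphic to a subset of some $\R^d$.\footnote{By the Menger--N\"obeling theorem, this is equivalent to finite covering dimension \cite{Engelking}.} A \emph{Hilbert cube} is a space homeomorphic to $[-1,1]^\N$, and a \emph{Cantor set} is a space homeomorphic to $\{-1,1\}^\N$.

An \emph{atom} of $\mu$ is a point of positive chance. A world is \emph{atomless} iff it has no atoms, \emph{purely atomic} iff its atoms have total chance one, and \emph{deterministic} iff it is a point mass $\delta_x$. For $H\subseteq W$, let
\[
\Delta(H)=\{x\in\Omega:\delta_x\in H\},\qquad \Delta=\Delta(W).
\]
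We give $\Delta$ the subspace topology. It is \emph{zero-dimensional} iff it has a basis of clopen sets. That is so, for example, if $\Delta$ is empty or countable.

\subsection{Fixed-Sample and Open-Ended Tests}

Let $\seq$ be the collection of Borel sets $A\subseteq\Omega^\infty$ such that $\mu^\infty(\bdry(A))=0$ for all $\mu\in W$. Let $\fix$ consist of the members of $\seq$ that depend on finitely many coordinates. We identify $A\subseteq\Omega^n$ with the cylinder over it, so $\fix$ contains exactly the feasible regions of Section \ref{sec:basis}.

A region in $\fix$ is a \emph{fixed-sample test}, and a region in $\seq$ is an \emph{open-ended test}. To run an open-ended test, one alternately draws new observations and refines the old ones. With probability one, finitely many observations, each measured to finite precision, settle the verdict. The only difference from a fixed-sample test is that the number of observations is not bounded in advance.

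As in \cite{GK}, the verdict is a function of the observations. It may not depend on an auxiliary randomizing device, or on how the instrument happens to round. So two inquirers who measure the same specimens reach the same verdict.

\subsection{The Feasible Topologies}

The \emph{weak topology} on $W$ is the coarsest one in which $\mu\mapsto\int g\,d\mu$ is continuous for each bounded continuous $g$. It is separable and metrizable, and $x\mapsto\delta_x$ embeds $\Delta$ in it \cite[Section II.6]{Partha}. For $\cf=\fix$ or $\cf=\seq$, let $\tau(\cf)$ be the coarsest topology on $W$ in which $\mu\mapsto\mu^\infty(A)$ is continuous for each $A\in\cf$. If $\mu_k$ converges weakly to $\mu$, then $\mu_k^\infty$ converges weakly to $\mu^\infty$. By the portmanteau theorem,
\[
\tau(\fix)\ \subseteq\ \tau(\seq)\ \subseteq\ \text{the weak topology}.
\]

\section{Statistical Verifiability and Solvability}
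\label{sec:success}

The success criteria are those of \cite{GK}, stated so as to apply to both kinds of test. A \emph{method} is a sequence of maps $\lambda_n$ from $\Omega^\infty$ to propositions, each with countable range and Borel fibers. It is \emph{open-ended} iff all the fibers lie in $\seq$. It is \emph{fixed-sample} iff, in addition, $\lambda_n$ depends only on $\omega_1,\ldots,\omega_n$. Each definition below is relative to one of these two kinds of method.

Let $\alpha\in(0,1)$, and consider a method whose outputs are $H$ and $W$. It is an \emph{$\alpha$-verifier in chance} of $H$ iff
\begin{enumerate}
\item[SV1.] $\mu^\infty[\lambda_n=H]\leq\alpha$ for all $n$ and all $\mu\in W\setminus H$;
\item[SV2.] $\mu^\infty[\lambda_n=H]\to1$ for all $\mu\in H$.
\end{enumerate}
It is an \emph{almost sure $\alpha$-verifier} of $H$ iff
\begin{enumerate}
\item[SV3.] $\sum_n\mu^\infty[\lambda_n=H]\leq\alpha$ for all $\mu\in W\setminus H$;
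\item[SV4.] $\mu^\infty[\lambda_n=H\text{ for all large }n]=1$ for all $\mu\in H$.
\end{enumerate}
Call $H$ \emph{verifiable} iff it has an almost sure $\alpha$-verifier for every $\alpha\in(0,1)$.

A method with arbitrary outputs is a \emph{limiting verifier in chance} of $H$ iff, in each world in $H$, some $H'\subseteq H$ is output with chance tending to one, and in each world outside $H$, every $H'\subseteq H$ is output with chance tending to zero. In the almost sure version, the first $H'$ is almost surely output at all large $n$, and each of the second is almost surely output only finitely often.

A \emph{problem} is a countable partition $\cq$ of $W$ into \emph{answers}. A method \emph{solves $\cq$ in chance} iff, in each world, it outputs the true answer with chance tending to one. It \emph{solves $\cq$ almost surely} iff, in each world, it almost surely outputs the true answer at all large $n$.

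The arguments of \cite{GK} reduce all of these criteria to the feasible topologies.

\begin{lemma}
\label{lem:transfer}
Let $\cf$ be $\fix$ or $\seq$, and consider methods of the corresponding kind.
\begin{enumerate}
\item $H$ has an $\alpha$-verifier in chance for some $\alpha\in(0,1)$ iff $H$ is verifiable iff $H$ is open in $\tau(\cf)$.
\item $H$ has a limiting verifier in chance iff it has a limiting almost sure verifier iff it is a countable union of sets closed in $\tau(\cf)$.
\item $\cq$ is solvable in chance iff it is solvable almost surely iff each answer is such a union.
\end{enumerate}
\end{lemma}

So we may speak simply of \emph{limiting verifiable} propositions and \emph{solvable} problems. The lemma leaves the real question open, since the definition of $\tau(\cf)$ does not reveal whether there is even one informative feasible test.

\section{Results}

The first theorem identifies the topology of open-ended verifiability. It makes no assumption about the model.

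\begin{theorem}
\label{thm:open}
Let $W$ be any model on any separable metrizable space, and let $H\subseteq W$. The following are equivalent:
\begin{enumerate}
\item $H$ is verifiable by open-ended methods;
\item $H$ is weakly open, and $\Delta(H)$ is a union of clopen subsets of $\Delta$.
\end{enumerate}
In particular, the verifiable propositions are exactly the weakly open sets iff $\Delta$ is zero-dimensional.
\end{theorem}

\begin{theorem}
\label{thm:limit}
Let $W$ be any model on any separable metrizable space, and let $H\subseteq W$. The following are equivalent:
\begin{enumerate}
\item $H$ is limiting verifiable by open-ended methods;
\item $H$ is a countable union of weakly closed sets, and $\Delta(H)$ is a countable union of intersections of clopen subsets of $\Delta$.
\end{enumerate}
A problem is solvable by open-ended methods iff each answer satisfies these conditions.
\end{theorem}

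Thus determinism is the only obstacle to open-ended inquiry that the weak topology does not record. Examples \ref{ex:plane}--\ref{ex:contam} have no deterministic worlds, so the conclusions of Theorem \ref{thm:GK} hold there for open-ended methods. If $W$ contains all Borel probability measures on a connected space, then $H$ is verifiable iff it is weakly open and contains either all of the point masses or none of them.

We turn to fixed-sample methods, which are the methods of \cite{GK}. On a finite-dimensional space, a condition on atoms can replace the almost surely clopen basis.

\begin{theorem}
\label{thm:finite}
Suppose that $\Omega$ is finite-dimensional, that no world is purely atomic, and that for some finite $k$ every world has at most $k$ atoms. Then $\tau(\fix)$ is the weak topology. Hence all the conclusions of Theorem \ref{thm:GK} hold for fixed-sample methods.
\end{theorem}

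The theorem covers every atomless model on $\R^d$, including Example \ref{ex:plane}, and it covers Example \ref{ex:censor}. Example \ref{ex:contam} shows that the bound on atoms cannot be dropped. The model $\{\delta_x:x\in\R\}$ shows that purely atomic worlds cannot in general be admitted. The next theorem shows that the assumption on dimension cannot be dropped either.

\begin{theorem}
\label{thm:infinite}
Suppose that any two points of $\Omega$ lie in a Hilbert cube contained in $\Omega$.
\begin{enumerate}
\item If $A\subseteq\Omega^n$ and its complement both have nonempty interior, then $\bdry(A)$ contains a product $C_1\times\cdots\times C_n$ of Cantor sets.
\item Suppose also that every atomless probability measure on $\Omega$ is absolutely continuous with respect to some world. Then each $A\in\fix$ has chance zero in all worlds or chance one in all worlds. So only $\varnothing$ and $W$ are limiting verifiable by fixed-sample methods, and those methods solve no problem with more than one answer.
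\end{enumerate}
\end{theorem}

For linear sample spaces, the two theorems fit together exactly.

\begin{theorem}
\label{thm:dichotomy}
Let $\Omega$ be a closed convex subset of a separable Fr\'echet space, with more than one point. Let $W$ be the set of all atomless probability measures on $\Omega$. For fixed-sample methods, the following are equivalent:
\begin{enumerate}
\item $\Omega$ is finite-dimensional;
\item the verifiable propositions are exactly the weakly open sets;
\item some proposition other than $\varnothing$ and $W$ is limiting verifiable;
\item some $A\in\fix$ has chance $1/2$ in every world.
\end{enumerate}
\end{theorem}

For an application, consider the hypothesis that two observed quantities are dependent, which is weakly open, and assume only that their joint law is atomless. If the quantities are vectors, of whatever length, then fixed-sample methods verify the hypothesis. If they are curves in $C[0,1]$, then no fixed-sample method verifies it, even in the limit. Open-ended methods verify it in both cases. They do so even when all joint laws are admitted, since the two quantities are independent under every point mass.

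Theorem \ref{thm:infinite} turns on the demand that the chance of hanging be exactly zero. Away from deterministic worlds, any positive bound can be met at fixed sample sizes, uniformly over worlds and over the whole course of inquiry.

\begin{theorem}
\label{thm:hang}
Let $W$ be any model, let $H$ be weakly open with $\Delta(H)=\varnothing$, and let $\alpha\in(0,1)$. There are open sets $R_n\subseteq\Omega^n$ such that asserting $H$ exactly on $R_n$ satisfies SV3 and SV4, and
\[
\sum_n\mu^n(\bdry(R_n))\leq\alpha\quad\text{for every Borel probability measure $\mu$ on $\Omega$.}
\]
\end{theorem}

Finally, feasibility costs little power. A continuous $\varphi:\Omega^n\to[0,1]$ can be read as the rejection probability of a randomized test, and the data can supply the randomization.

\begin{theorem}
\label{thm:coin}
Let $\varphi:\Omega^n\to[0,1]$ be continuous.
\begin{enumerate}
\item Suppose that $\Omega$ is finite-dimensional and all worlds are atomless. Then some feasible subset of $\Omega^2$ has chance exactly $1/2$ in every world. Moreover, for each $k$, some feasible subset of $\Omega^{n+2k+2}$ has chance within $2^{-k}$ of $\int\varphi\,d\mu^n$ in every world $\mu$.
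\item Suppose only that no world is deterministic. Then some $A\in\seq$ satisfies $\mu^\infty(A)=\int\varphi\,d\mu^n$ in every world $\mu$.
\end{enumerate}
\end{theorem}

\section{Related Work}

The topological analysis of propositional inquiry is developed in \cite{Kelly,BGS}. Feasible tests and the success criteria of Section \ref{sec:success} come from \cite{GK}, as does the method of proof of Lemma \ref{lem:transfer}. The closest later work is \cite{BSGM}. It treats arbitrary models on separable metric spaces, using tests with two open decision regions and a third region on which judgment is suspended. Its authors note that the evaluation of such a test can fail to halt on the boundary of the third region. Consistency makes the chance of that event tend to zero in each world, but not vanish. Theorems \ref{thm:open}--\ref{thm:dichotomy} concern when it can be made to vanish, and Theorem \ref{thm:hang} bounds it uniformly. Criteria for arbitrary measurable tests are given in \cite{LeCamSchwartz,DemboPeres,LRR,Ramdas}. Halting is not at issue there, and the dimension of the sample space plays no role. To our knowledge, the theorems of Section 4 are new.

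Several ingredients come from other subjects. Blagojevi\'c, Bukh and Karasev \cite{BBK}, working on Tur\'an numbers, use equivariant topology to find finite grids in hypersurfaces of $\R^s\times\R^s$, and generic polynomials to construct hypersurfaces without large grids. Lemma \ref{lem:generic} combines the second idea with the convexity argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}. Lemma \ref{lem:box} is an infinite counterpart of the first idea. Finite grids are invisible to atomless measures, so we need a grid of Cantor sets, with any number of factors, at a prescribed level. Lemma \ref{lem:BU} is a Borsuk--Ulam theorem for products of spheres, of the kind proved in \cite{FH,Ramos}. Lemma \ref{lem:seed} is a quantitative instance of L\'evy's theorem on the continuity of infinite convolutions \cite{Levy}. Obtaining a fair coin by comparing two independent copies is von Neumann's device \cite{vN}. The elimination of randomization for finite families of atomless laws, without regard to boundaries, goes back to \cite{DWW}.

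\section{Conclusion}

The weak topology governs feasible inquiry far beyond models with an almost surely clopen basis. When a test may decide for itself how many observations it needs, the account is complete: the weak topology requires a correction at the deterministic worlds and nowhere else. When the sample size is fixed, the dimension of a single observation matters. Among atomless laws, vector data support all of topological learning theory, and functional data support none of it.

For fixed-sample methods, two cases remain open. We have not classified the infinite-dimensional spaces that contain no Hilbert cube. And for general models with purely atomic worlds, or with unboundedly many atoms, we have only the implicit description in Lemma \ref{lem:transfer}.

\appendix
\section{Proofs and Lemmas}

We use Hoeffding's inequality in the following form. The average of $m$ i.i.d.\ variables with values in $[0,1]$ exceeds their mean by $t$ or more with chance at most $e^{-2mt^2}$.

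\subsection{Reduction to the Feasible Topologies}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
The collection $\cf$ is an algebra, because complementation preserves boundaries and $\bdry(A\cup B)\subseteq\bdry(A)\cup\bdry(B)$. In each part, the almost sure criterion implies the criterion in chance. It remains to prove the other two implications.

\emph{Part 1.} If $(\lambda_n)$ is an $\alpha$-verifier in chance, then $H=\bigcup_n\{\mu:\mu^\infty[\lambda_n=H]>\alpha\}$, which is open in $\tau(\cf)$.

For the converse, first consider a sub-basic set $\{\mu:\mu^\infty(A)>b\}$ with $A\in\cf$. Applying $A$ to disjoint sets of coordinates gives independent copies of $A$. They lie in $\cf$, since the projections involved are continuous and preserve the product measures. In the fixed-sample case, if $A\subseteq\Omega^\ell$, use consecutive blocks of length $\ell$ and put $m_n=\lfloor n/\ell\rfloor$. In the open-ended case, use disjoint infinite sets of coordinates and put $m_n=n$. At stage $n$, assert the proposition iff $m_n\geq1$ and the fraction of the first $m_n$ copies that occur exceeds
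\[
b+\sqrt{\ln(2n^2/\alpha)/(2m_n)}.
\]
The chance of a false assertion is at most $\alpha/(2n^2)$, which gives SV3. The strong law of large numbers gives SV4.

For a finite intersection of sub-basic sets, intersect the regions. Now let $H$ be open in $\tau(\cf)$. It is a union of such finite intersections. These are weakly open, and the weak topology is second countable, so countably many of them, $B_1,B_2,\ldots$, have union $H$. Take an almost sure $\alpha2^{-i}$-verifier of $B_i$, and assert $H$ at stage $n$ iff one of the first $n$ verifiers makes its assertion. Then SV3 and SV4 hold.

\emph{Parts 2 and 3.} If $(\lambda_n)$ is a limiting verifier in chance of $H$, then
\[
H=\bigcup_{H'}\bigcup_m\bigcap_{n\geq m}\{\mu:\mu^\infty[\lambda_n=H']\geq1/2\},
\]
where $H'$ ranges over the countably many outputs contained in $H$. This is a countable union of closed sets. If $(\lambda_n)$ solves $\cq$ in chance, the same formula holds for each answer $H$, with $H'=H$ only.

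Conversely, let $C_1,C_2,\ldots$ be a finite or infinite list of distinct nonempty closed sets. Take an almost sure $1/2$-verifier of each complement. Let $i_n$ be the least $i\leq n$ whose verifier does not assert $W\setminus C_i$ at stage $n$, if there is one. By SV3, the Borel--Cantelli lemma and SV4, the following holds almost surely in $\mu$. If $\mu$ lies in some $C_i$, then $i_n$ is eventually the least such $i$. Otherwise, $i_n$ takes each value only finitely often. So the output $C_{i_n}$ gives a limiting almost sure verifier of $\bigcup_iC_i$. If the list consists of the closed pieces of all the answers to $\cq$, then outputting the answer that contains $C_{i_n}$ solves $\cq$ almost surely. In both cases, output $W$ when $i_n$ is undefined. The fibers lie in $\cf$ because $\cf$ is an algebra.
\end{proof}

\subsection{Continuous Statistics}

Regard $\Omega$ as a subspace of a compact metric space $(\overline\Omega,\rho)$ of diameter at most one. If $\Omega$ is finite-dimensional, take $\overline\Omega=[0,1]^d$ with the maximum metric. Measures on $\Omega$ are also regarded as measures on $\overline\Omega$. The continuous functions on $\overline\Omega$ suffice to generate the weak topology \cite[Theorem II.6.1]{Partha}. Define the \emph{spread} of $\mu$ by
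\[
s(\mu)=\int\rho\,d\mu^2 .
\]
It is weakly continuous, and it vanishes iff $\mu$ is deterministic.

\begin{lemma}
\label{lem:stat}
Let $H\subseteq W$ be weakly open, and let $\mu_0\in H$. There are a weakly open $B\subseteq H$ containing $\mu_0$, a number $\gamma>0$, and continuous functions $f_m:\overline\Omega^{2m}\to[0,1]$ such that:
\begin{enumerate}
\item if $\mu\in B$, then $\mu^\infty$-almost surely $f_m=1$ for all large $m$;
\item $\nu^{2m}[f_m>0]\leq e^{-2m\gamma^2}$ if $\nu\in W\setminus H$, and also if $\nu$ is any Borel probability measure with $s(\nu)<s(\mu_0)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose continuous $g_1,\ldots,g_r:\overline\Omega\to[0,1]$ and $\gamma>0$ so that $H$ contains every $\nu\in W$ with $\int g_j\,d\nu>\int g_j\,d\mu_0-3\gamma$ for all $j$. One-sided inequalities suffice, since the list may include $1-g$ along with $g$. If $s(\mu_0)>0$, arrange also that $3\gamma<s(\mu_0)/2$.

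Regard each $g_j$ as a function of a pair, through its first entry, and let $g_0=\rho$. Put $b_j=\int g_j\,d\mu_0^2$ and
\[
Z_m=\min_{0\leq j\leq r}\Big(\frac1m\sum_{i=1}^m g_j(\omega_{2i-1},\omega_{2i})-b_j\Big).
\]
Let $f_m$ be $0$ if $Z_m\leq-2\gamma$, be $1$ if $Z_m\geq-\gamma$, and be linear in $Z_m$ in between. Let $B$ be the set of $\mu\in W$ with $\int g_j\,d\mu^2>b_j-\gamma$ for all $j$. The strong law gives (1). Each $\nu$ in (2) has $\int g_j\,d\nu^2\leq b_j-3\gamma$ for some $j$, so Hoeffding's inequality gives (2).
\end{proof}

The next lemma provides a continuous statistic that has no atoms in any nondeterministic world. Let
\[
V_m(\omega)=\sum_{k=1}^m2^{-k^2}\rho(\omega_{2k-1},\omega_{2k}),\qquad V=\lim_mV_m,\qquad r_m=\sum_{k>m}2^{-k^2}.
\]
Then $V:\Omega^\infty\to[0,1]$ is continuous, $0\leq V-V_m\leq r_m$, and $r_m\leq2^{-m^2}4^{-m}$.

\begin{lemma}
\label{lem:seed}
For each $s>0$ there are $q\in(0,1)$ and $k_0$ such that $\mu^\infty[V_m\in I]\leq q^{m-k_0}$ whenever $s(\mu)\geq s$ and $I$ is an interval of length at most $r_m$. Consequently, the law of $V$ is atomless whenever $\mu$ is not deterministic.
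\end{lemma}

\begin{proof}
The variables $D_k=\rho(\omega_{2k-1},\omega_{2k})$ are i.i.d.\ in $[0,1]$ with mean at least $s$. So $D_k>s/2$ with chance at least $s/2$. Partition $\overline\Omega$ into $N\geq2$ Borel sets of diameter less than $s/4$. By the Cauchy--Schwarz inequality, two observations fall in the same set with chance at least $1/N$, and then $D_k<s/4$. An interval of length at most $s/4$ cannot meet both $[0,s/4)$ and $(s/2,1]$. So $D_k$ falls in any such interval with chance at most $q=1-\min(s/2,1/N)$.

Choose $k_0$ with $2\cdot4^{-k_0}\leq s/4$. If $V_m\in I$, then for each $k\leq m$ the sum $V_k$ lies in the interval $I-[0,r_k]$, whose length is at most $2r_k$. Given $D_1,\ldots,D_{k-1}$, that confines $D_k$ to an interval of length at most $2\cdot4^{-k}$. Conditioning successively for $k_0<k\leq m$ gives the bound. Finally, $V=c$ implies $V_m\in[c-r_m,c]$ for every $m$.
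\end{proof}

\subsection{Open-Ended Tests}

Write $\bar x$ for the constant sequence $(x,x,\ldots)$. The set $L$ of constant sequences is closed in $\Omega^\infty$. It is null in every nondeterministic world, since $V=0$ on $L$. Fix a compatible metric on $\Omega^\infty$.

\begin{lemma}
\label{lem:separate}
Let $K_0,K_1\subseteq\Omega^\infty$ be closed. Suppose that $K_0\cap K_1$ is null in every world, and that $\bar x\in K_0\cup K_1$ for every $x\in\Delta$. Then some $A\in\seq$ satisfies
\[
\mu^\infty(K_1)\leq\mu^\infty(A)\leq1-\mu^\infty(K_0)\quad\text{for all }\mu\in W.
\]
\end{lemma}

\begin{proof}
If $K_1$ is empty take $A=\varnothing$, and if $K_0$ is empty take $A=\Omega^\infty$. Otherwise let $N=K_0\cap K_1$. Put $u=0$ on $N$, and
\[
u(\omega)=\frac{\dist(\omega,K_0)}{\dist(\omega,K_0)+\dist(\omega,K_1)}
\]
elsewhere. Then $u$ is continuous on the open set $\Omega^\infty\setminus N$. Let $\omega'$ and $\omega''$ be the odd and even subsequences of $\omega$. They are independent, each with law $\mu^\infty$. Let
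\[
A=\{\omega:3u(\omega')>1+V(\omega'')\}.
\]
The right side of the inequality lies in $[1,2]$. So $\omega\in A$ if $\omega'\in K_1\setminus N$, and $\omega\notin A$ if $\omega'\in K_0$. That gives the bounds.

A boundary point of $A$ has $\omega'\in N$ or $3u(\omega')=1+V(\omega'')$. The first event is null by assumption. In a nondeterministic world, the second is null by independence and Lemma \ref{lem:seed}. In the world $\delta_x$, we have $\omega'=\bar x\in K_0\cup K_1$, so $3u(\omega')$ is $0$ or $3$ and the second event does not occur.
\end{proof}

The deterministic worlds in $H$ may come arbitrarily close to $W\setminus H$. The next lemma handles all of them at once.

\begin{lemma}
\label{lem:tube}
If $H$ is weakly open, there is an open $O\subseteq\Omega^\infty$ that contains $\bar x$ for every $x\in\Delta(H)$ and has $\nu^\infty(O)\leq1/8$ for every $\nu\in W\setminus H$.
\end{lemma}

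\begin{proof}
Let $E_k$ be the set of $x\in\Omega$ such that every $\nu\in W\setminus H$ gives chance at most $1-1/k$ to the open ball of radius $2/k$ about $x$. Each $x\in\Delta(H)$ lies in some $E_k$, for otherwise a sequence in $W\setminus H$ would converge weakly to $\delta_x$.

Choose $m_k\geq1$ with $(1-1/k)^{m_k}\leq2^{-k-3}$. Let $O_k$ be the open set of $\omega$ such that $\rho(\omega_1,x)<1/k$ for some $x\in E_k$, and $\rho(\omega_i,\omega_1)<1/k$ for $2\leq i\leq m_k+1$. Given such an $\omega_1$, the next $m_k$ observations must all fall in the ball of radius $2/k$ about $x$. So $\nu^\infty(O_k)\leq2^{-k-3}$ for $\nu\in W\setminus H$. Take $O=\bigcup_{k\geq1}O_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:open}]
By Lemma \ref{lem:transfer}, condition (1) says that $H$ is open in $\tau(\seq)$.

\emph{1 implies 2.} The sets satisfying (2) form a topology, so it suffices to consider $H=\{\mu:\mu^\infty(A)>b\}$ with $A\in\seq$. That set is weakly open. The map $x\mapsto\delta_x^\infty(A)$ is continuous on $\Delta$ and takes only the values $0$ and $1$. So $\Delta(H)$ is clopen in $\Delta$.

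\emph{2 implies 1.} Let $\mu_0\in H$. Take $f_m$ from Lemma \ref{lem:stat}, with $m$ so large that $\mu_0^\infty[f_m=1]>3/4$ and $e^{-2m\gamma^2}\leq1/8$. Take $O$ from Lemma \ref{lem:tube}. Define $D\subseteq\Delta$ and $C\subseteq\Omega^\infty$ as follows.
\begin{itemize}
\item If $\mu_0=\delta_{x_0}$, let $D$ be clopen in $\Delta$ with $x_0\in D\subseteq\Delta(H)$, and let $C=\varnothing$.
\item Otherwise, let $D=\varnothing$ and $C=\{\omega:f_m(\omega)=1,\ \dist(\omega,L)\geq\epsilon\}$. Since $L$ is closed and $\mu_0^\infty$-null, we can choose $\epsilon>0$ so that $\mu_0^\infty(C)>3/4$.
\end{itemize}
With closures taken in $\Omega$, define the closed sets
\[
K_1=\{\bar x:x\in\cl(D)\}\cup C,\qquad
K_0=\{\bar x:x\in\cl(\Delta\setminus D)\}\cup\big(\{f_m=0\}\setminus O\big).
\]
Their union contains $\bar x$ for every $x\in\Delta$. The set $C$ is disjoint from $K_0$, so $K_0\cap K_1\subseteq L$, and the intersection is null in nondeterministic worlds. Suppose that $x\in\Delta$ and $\bar x\in K_1$. Then $x\in D$, because $D$ is closed in $\Delta$. So $\bar x\in O$. Also $x\notin\cl(\Delta\setminus D)$, because $D$ is open in $\Delta$. Hence $\bar x\notin K_0$, and the intersection is null in deterministic worlds as well.

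Lemma \ref{lem:separate} now gives $A\in\seq$ with $\mu_0^\infty(A)>3/4$ and
\[
\nu^\infty(A)\leq\nu^\infty[f_m>0]+\nu^\infty(O)\leq1/4\quad\text{for all }\nu\in W\setminus H.
\]
So $\{\mu:\mu^\infty(A)>1/2\}$ is a $\tau(\seq)$-neighborhood of $\mu_0$ contained in $H$.

For the last claim, the sets $\Delta(H)$ with $H$ weakly open are exactly the open subsets of $\Delta$. All of them are unions of clopen sets iff $\Delta$ is zero-dimensional.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
By Theorem \ref{thm:open}, $C$ is closed in $\tau(\seq)$ iff $C$ is weakly closed and $\Delta(C)$ is an intersection of clopen subsets of $\Delta$. With Lemma \ref{lem:transfer}, this shows that (1) implies (2).

Conversely, let $H=\bigcup_iC_i$ with $C_i$ weakly closed, and let $\Delta(H)=\bigcup_jD_j$ with each $D_j$ an intersection of clopen sets. Then $H$ is the union of the sets $C_i\cap\{\mu:s(\mu)\geq1/k\}$ and the sets $\{\delta_x:x\in D_j\}$. The former are weakly closed and contain no deterministic world. The latter are closed subsets of the weakly closed set $\{\mu:s(\mu)=0\}$. So all of them are closed in $\tau(\seq)$, and Lemma \ref{lem:transfer} gives (1). The same lemma gives the claim about problems.
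\end{proof}

\subsection{Finite-Dimensional Sample Spaces}

\begin{lemma}
\label{lem:generic}
Let $n\geq2$ and $d\geq1$. For all large $\ell$, the following holds for Lebesgue-almost every $F$ in the space $\cp$ of real polynomials of degree at most $\ell$ on $(\R^d)^n$. Every level set of $F$ is null for every product $\mu_1\times\cdots\times\mu_n$ of finite Borel measures of which at least two are atomless. If $n=2$, the same holds with $\cp$ replaced by its subspace of polynomials satisfying $F(x,y)=-F(y,x)$.
\end{lemma}

\begin{proof}
There are finitely many pairs of positions, so we may suppose that the atomless measures are $\mu_1$ and $\mu_2$. Choose an integer $t\geq1$ with $t^2>e$, where $e=(2t+n-2)d+1$, and let $\ell\geq4t$. A \emph{grid} consists of $2t$ distinct points $x_1,\ldots,x_t,y_1,\ldots,y_t$ of $\R^d$, a point $z\in(\R^d)^{n-2}$, and a number $c$. The grids form an open subset of $\R^e$. Say that $F$ \emph{contains} the grid iff $F(x_a,y_b,z)=c$ for all $a,b\leq t$.

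For a fixed grid, the linear map $F\mapsto(F(x_a,y_b,z))_{a,b}$ is onto $\R^{t^2}$. To see this, take a product $P_a$ of $2t-1$ affine functions that equals $1$ at $x_a$ and $0$ at the other $2t-1$ points, and take $Q_b$ likewise for $y_b$. The polynomials $P_a(x)Q_b(y)-Q_b(x)P_a(y)$ map to the standard basis. They are antisymmetric, so the argument covers both choices of $\cp$.

It follows that the $t^2$ equations define a smooth manifold of pairs $(F,\text{grid})$, of dimension $\dim\cp+e-t^2<\dim\cp$. Its projection to $\cp$ is Lebesgue null. So almost every $F$ contains no grid.

Fix such an $F$, and fix $z$ and $c$. We may assume that $\mu_1$ and $\mu_2$ are probability measures. Suppose that $Z=\{(x,y):F(x,y,z)=c\}$ has $\mu_1\times\mu_2$-measure $p>0$. Draw $x_1,\ldots,x_t$ from $\mu_1$ and $y_1,\ldots,y_t$ from $\mu_2$, all independently. By two applications of Jensen's inequality, the chance that all pairs $(x_a,y_b)$ lie in $Z$ is
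\[
\int\Big(\int\prod_{a=1}^t1_Z(x_a,y)\,d\mu_2(y)\Big)^td\mu_1^t
\ \geq\ \Big(\int\Big(\int1_Z(x,y)\,d\mu_1(x)\Big)^td\mu_2(y)\Big)^t\ \geq\ p^{t^2}.
\]
The $2t$ points are almost surely distinct, because the measures are atomless. So $F$ contains a grid, which is a contradiction. Hence $Z$ is null for every $z$, and Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Here $\overline\Omega=[0,1]^d$. Let $H$ be weakly open, let $\mu_0\in H$, and take $f_m$ and $\gamma$ from Lemma \ref{lem:stat}. Let $T_n\subseteq\overline\Omega^n$ be the closed set of tuples with at most $k+1$ distinct entries. Since $\mu_0$ is not purely atomic, it almost surely produces infinitely many distinct observations. So $\mu_0^n(T_n)\to0$. Choose $n=2m$, and then $\epsilon>0$, so that $e^{-2m\gamma^2}\leq1/4$ and the set
\[
K_1=\{\omega\in\overline\Omega^n:f_m(\omega)=1,\ \dist(\omega,T_n)\geq\epsilon\}
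\]
has $\mu_0^n(K_1)>3/4$. Let $K_0=\{f_m=0\}\cup T_n$.

The sets $K_0$ and $K_1$ are compact and disjoint. By the Stone--Weierstrass theorem, some polynomial $F$ is negative on $K_0$ and positive on $K_1$. Those conditions are open in the space of polynomials of any fixed larger degree, so we may assume that $F$ has the property in Lemma \ref{lem:generic}. Let $A=\{\omega\in\Omega^n:F(\omega)>0\}$. Its boundary lies in $\{F=0\}$.

Write any world $\mu$ as the sum of its atomic and atomless parts, and expand $\mu^n$ into $2^n$ product measures. A term with at least two atomless factors gives $\{F=0\}$ measure zero, by Lemma \ref{lem:generic}. Every other term is concentrated on $T_n$, because $\mu$ has at most $k$ atoms, and $F<0$ on $T_n$. So $A\in\fix$.

Now $\mu_0^n(A)>3/4$, while $\nu^n(A)\leq\nu^n[f_m>0]\leq1/4$ for $\nu\in W\setminus H$. So $H$ contains a $\tau(\fix)$-neighborhood of $\mu_0$. Thus $\tau(\fix)$ is the weak topology, and Lemma \ref{lem:transfer} gives the rest.
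\end{proof}

\subsection{Infinite-Dimensional Sample Spaces}

Let $S^d$ be the unit sphere of $\R^{d+1}$.

\begin{lemma}
\label{lem:BU}
Let $d_0,\ldots,d_M\geq1$. Suppose that for each $m\leq M$ we are given $d_m$ continuous real functions of $(v_0,\ldots,v_M)\in S^{d_0}\times\cdots\times S^{d_M}$. Suppose that each of the functions given for $m$ is odd in $v_m$, even in each $v_j$ with $j>m$, and either odd or even in each $v_j$ with $j<m$. Then all $d_0+\cdots+d_M$ functions have a common zero.
\end{lemma}

\begin{proof}
We use standard facts about Stiefel--Whitney classes \cite[\S4]{MS}. The mod 2 cohomology ring of $P=\prod_m\R P^{d_m}$ is
\[
\mathbb F_2[a_0,\ldots,a_M]/(a_0^{d_0+1},\ldots,a_M^{d_M+1}),
\]
where $a_j$ is the first Stiefel--Whitney class of the tautological line bundle of the $j$th factor. A function that is odd in the $v_j$ with $j\in J$, and even in the others, is a section of the tensor product of the line bundles indexed by $J$. That product has first class $\sum_{j\in J}a_j$.

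Together, the given functions form a section of a sum of $\sum_md_m$ line bundles over $P$. Its top class is a product of linear forms, of which $d_m$ have the shape $a_m+(\text{a sum of some }a_j\text{ with }j<m)$. Consider the coefficient of $\prod_ma_m^{d_m}$. The variable $a_M$ occurs in exactly $d_M$ factors, so it must be chosen from each of them. Among the remaining factors, $a_{M-1}$ occurs in exactly $d_{M-1}$, and so on. The coefficient is therefore $1$, and the top class is nonzero. A bundle with a nowhere vanishing section has top class zero. So the section vanishes somewhere.
\end{proof}

The next lemma is an intermediate value theorem in which the zero is a product of Cantor sets.

\begin{lemma}
\label{lem:box}
Let $Q=[-1,1]^\N$, and let $f:Q^n\to\R$ be continuous and take both signs. Then there are Cantor sets $C_1,\ldots,C_n\subseteq Q$ such that $f$ vanishes on $C_1\times\cdots\times C_n$.
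\end{lemma}

\begin{proof}
\emph{Step 1: a family of products.} Let $f(a)<0<f(b)$, where $a=(a_1,\ldots,a_n)$ and $b=(b_1,\ldots,b_n)$. Multiply $f$ by a large constant and truncate its values to $[-1,1]$. This does not change the zero set, and it makes $f=-1$ near $a$ and $f=1$ near $b$. So there is $N$ such that $f=-1$ at every point that agrees with $a$ in the first $N$ coordinates of each factor, and likewise $f=1$ for $b$.

Let $X=\prod_{m\geq1}S^{2^{m-1}}$. For $t\in[0,1]$, $v\in X$ and $1\leq i\leq n$, define $x_i(t,v)\in Q$ by writing down the first $N$ coordinates of $(1-t)a_i+tb_i$, followed by the coordinates of $v_i,v_{i+n},v_{i+2n},\ldots$ in turn. Put
\[
G(t,v)=f\big(x_1(t,v),\ldots,x_n(t,v)\big).
\]
Then $G$ is continuous, $G(0,v)=-1$ and $G(1,v)=1$.

Sign sequences $\sigma\in\{-1,1\}^\N$ act on $X$ by $(\sigma v)_m=\sigma_mv_m$. The point $x_i(t,\sigma v)$ depends only on $\sigma_i,\sigma_{i+n},\ldots$, and it depends on them continuously and injectively. So for fixed $(t,v)$, as $\sigma$ varies, the tuple $(x_1(t,\sigma v),\ldots,x_n(t,\sigma v))$ ranges over a product of $n$ Cantor sets. It suffices to find $(t,v)$ with $G(t,\sigma v)=0$ for all $\sigma$.

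\emph{Step 2: finitely many signs.} Let $\Sigma_M$ be the group of $\sigma$ with $\sigma_m=1$ for all $m>M$, and let
\[
Z_M=\{(t,v)\in[0,1]\times X:G(t,\sigma v)=0\text{ for all }\sigma\in\Sigma_M\}.
\]
We claim that $Z_M$ is nonempty. Fix $v_m$ arbitrarily for $m>M$. For $J\subseteq\{1,\ldots,M\}$, define the Fourier coefficient
\[
G_J(t,v)=2^{-M}\sum_{\sigma\in\Sigma_M}\Big(\prod_{j\in J}\sigma_j\Big)G(t,\sigma v).
\]
It is odd in $v_j$ for $j\in J$, and even in $v_j$ for the other $j\leq M$. If $J\neq\varnothing$, it vanishes at $t=0$ and at $t=1$. Also $G_\varnothing(0,v)=-1$ and $G_\varnothing(1,v)=1$.

Replace $t$ by a point $v_0$ of the circle $S^1\subseteq\mathbb C$, as follows. For $t\in[0,1]$, put
\[
\widetilde G_\varnothing(\pm e^{\mathrm{i}\pi t},v)=\pm G_\varnothing(t,v),\qquad
\widetilde G_J(\pm e^{\mathrm{i}\pi t},v)=G_J(t,v)\quad(J\neq\varnothing).
\]
The values at $t=0$ and $t=1$ show that these definitions are consistent at $v_0=\pm1$, so the functions are continuous.

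The function $\widetilde G_\varnothing$ is odd in $v_0$ and even in $v_1,\ldots,v_M$. For $1\leq m\leq M$, there are $2^{m-1}$ sets $J$ with greatest element $m$. For each of them, $\widetilde G_J$ is odd in $v_m$, even in the later variables, and odd or even in each earlier one. So Lemma \ref{lem:BU} applies, with $d_0=1$ and $d_m=2^{m-1}$. It gives $(t,v)$ at which every $G_J$ vanishes. Since $G(t,\sigma v)=\sum_J\big(\prod_{j\in J}\sigma_j\big)G_J(t,v)$ for $\sigma\in\Sigma_M$, that point lies in $Z_M$.

\emph{Step 3: all signs.} The dimension of the $m$th sphere does not depend on $M$. So the $Z_M$ form a decreasing sequence of nonempty closed subsets of the single compact space $[0,1]\times X$. Let $(t,v)$ lie in all of them. Then $G(t,\sigma v)=0$ for $\sigma$ in the dense set $\bigcup_M\Sigma_M$, and by continuity for all $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
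\emph{Part 1.} The function $f(\omega)=\dist(\omega,\Omega^n\setminus A)-\dist(\omega,A)$ is continuous, and its zero set is $\bdry(A)$. By assumption, there are $a,b\in\Omega^n$ with $f(a)<0<f(b)$. Choose Hilbert cubes $Q_i\subseteq\Omega$ containing $a_i$ and $b_i$. Apply Lemma \ref{lem:box} to $f$ on $Q_1\times\cdots\times Q_n$.

\emph{Part 2.} Let $A\subseteq\Omega^n$ be feasible. Suppose that $A$ and its complement both have nonempty interior. Take the Cantor sets of Part 1, let $\nu_i$ be an atomless probability measure on $C_i$, and let $\nu=\frac1n\sum_i\nu_i$. Then $\nu$ is atomless and $\nu^n(\bdry(A))\geq n^{-n}$. Choose a world $\mu$ with $\nu\ll\mu$. Then $\nu^n\ll\mu^n$, so $\mu^n(\bdry(A))>0$, which contradicts feasibility.

So $A$ or its complement has empty interior. That set is contained in $\bdry(A)$ and is null in every world. Hence $\tau(\fix)=\{\varnothing,W\}$, and Lemma \ref{lem:transfer} gives the rest.
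\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Condition (1) implies (2) by Theorem \ref{thm:finite}, and it implies (4) by Theorem \ref{thm:coin}, which is proved independently below. Condition (2) implies (3), because $W$ is metrizable and has more than one element.

Suppose that (1) fails. Then the affine span of $\Omega$ has infinite linear dimension. Given $a,b\in\Omega$, choose $c_1,c_2,\ldots\in\Omega$ with the vectors $c_k-a$ linearly independent. Moving each $c_k$ along the segment toward $a$, we may assume that $c_k\to a$. The closed convex hull of the compact set $\{a,b,c_1,c_2,\ldots\}$ is a compact, convex, infinite-dimensional subset of $\Omega$. A sequence of continuous linear functionals that separates its points, suitably scaled, embeds it affinely in $\ell^2$. Keller's theorem \cite{Keller} states that every infinite-dimensional compact convex subset of $\ell^2$ is a Hilbert cube. So Theorem \ref{thm:infinite} applies, and both (3) and (4) fail.
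\end{proof}

\subsection{The Cost of Feasibility}

\begin{proof}[Proof of Theorem \ref{thm:hang}]
Apply Lemma \ref{lem:stat} at each world of $H$. Countably many of the resulting sets $B_i$ cover $H$. Let $\mu_i$, $\gamma_i$ and $f^i_m$ be the associated data. Put $s_i=s(\mu_i)/2$, which is positive because $\Delta(H)=\varnothing$. Let $q_i$ and $k_i$ be the constants of Lemma \ref{lem:seed} for $s_i$. For $n\geq4$ and $m=\lfloor n/4\rfloor$, define the open set
\[
A_{i,n}=\{\omega\in\Omega^n:3f^i_m(\omega_1,\ldots,\omega_{2m})>1+V_m(\omega_{2m+1},\ldots,\omega_{4m})\}.
\]
It contains $\{f^i_m=1\}$ and is contained in $\{f^i_m>0\}$. So in each world of $B_i$ it almost surely occurs for all large $n$, and in each world outside $H$ it has chance at most $e^{-2m\gamma_i^2}$.

On $\bdry(A_{i,n})$ the two sides of the inequality are equal, and in particular $f^i_m>0$. If $s(\mu)<s_i$, that has chance at most $e^{-2m\gamma_i^2}$, by Lemma \ref{lem:stat}. If $s(\mu)\geq s_i$, it has chance at most $q_i^{m-k_i}$, by independence and Lemma \ref{lem:seed}. Choose $n_i\geq\max(i,4)$ with
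\[
\sum_{n\geq n_i}\big(e^{-2\lfloor n/4\rfloor\gamma_i^2}+q_i^{\lfloor n/4\rfloor-k_i}\big)\leq\alpha2^{-i}.
\]
Let $R_n$ be the union of the finitely many $A_{i,n}$ with $n_i\leq n$. Then SV4 holds. The boundary of $R_n$ lies in the union of their boundaries, so summing over $i$ gives both SV3 and the bound on hanging.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coin}]
In both parts we construct a statistic $T$ of the observations after the $n$th that, in every world, is continuous at almost every point and has an atomless law. The region
\[
A=\{T<\varphi(\omega_1,\ldots,\omega_n)\}
\]
is then feasible. Indeed, a boundary point is a discontinuity of $T$ or a point where $T=\varphi$, and the second event is null by independence.

\emph{Part 1.} Take an antisymmetric $F$ from Lemma \ref{lem:generic}, scaled so that $|F|<1$ on $\overline\Omega^2$. In every world, the law of $F(\omega_1,\omega_2)$ is atomless and symmetric about zero. So $\{F>0\}$ is feasible and has chance $1/2$. Let $F_1,\ldots,F_{k+1}$ be the values of $F$ on the $k+1$ disjoint pairs following $\omega_n$, and put
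\[
T=\sum_{j=1}^k2^{-j}\,1[F_j>0]+2^{-k}\,\frac{1+F_{k+1}}2 .
\]
Then $T$ has the required properties, and it lies in each interval $(i2^{-k},(i+1)2^{-k})$, for $0\leq i<2^k$, with chance $2^{-k}$. So for every $p\in[0,1]$, the chance that $T<p$ is within $2^{-k}$ of $p$. Integrate over $\omega_1,\ldots,\omega_n$.

\emph{Part 2.} Split the observations after the $n$th into disjoint infinite subsequences $\omega^{(1)},\omega^{(2)},\ldots$, and put
\[
T=\sum_{j\geq1}2^{-j}\,1\big[V(\omega^{(2j-1)})>V(\omega^{(2j)})\big].
\]
By Lemma \ref{lem:seed}, ties have chance zero. So the indicators are independent fair bits, and $T$ is uniform on $[0,1]$. The series converges uniformly, so $T$ is continuous wherever no tie occurs. Hence $A\in\seq$ and $\mu^\infty(A)=\int\varphi\,d\mu^n$.
\end{proof}

\end{document}
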